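# Tight Bounds for Below-Threshold Triangle Counts on Every Bounded-Degeneracy Graph and Every Privacy Budget ε ≤ 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal expected squared error, in the worst case over the weights, for counting below-threshold triangles under pure local weight differential privacy. Our bounds match up to constant factors for every public graph of bounded degeneracy, including every planar graph, and every budget $\varepsilon\le1$. An unbiased algorithm pays $1/\varepsilon^2$ per triangle. It also pays $t^2/\varepsilon^2+t/\varepsilon^4$ for each member of a costliest family of node-disjoint books, where a book is a set of $t$ triangles on a common edge. The best use of bias is to discard some triangles and count the others without bias. The lower bounds allow any finite number of rounds, and a new two-round algorithm attains them. We also give graphs of degeneracy $\gamma\le 1/(10\varepsilon)$ whose optimal error is $\Theta(n\gamma^3/\varepsilon^2)$. On these graphs, no algorithm avoids the covariance term of Pfisterer, Hillebrand and Suppakitpaisarn.

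## 1 Introduction

Differential privacy [6] limits what a published statistic reveals about one record. In the local model [14], participants randomize their own messages and no curator has to be trusted. For road or communication networks, the topology is usually known and only the edge weights need protection, a setting formalized by Sealfon [19].

Pfisterer, Hillebrand and Suppakitpaisarn [18] introduced the local version of this setting, called local weight differential privacy (LWDP). They count the triangles whose total weight lies below a threshold. Their algorithm publishes noisy weights and then lets one node of each triangle estimate whether it is below the threshold. With the unbiased estimator of [8] and an even split of the budget, their bound on the expected squared error is

$$O\left(\frac{d_{\max}m}{\varepsilon^6}+\frac{|\Delta|+\#C_4'}{\varepsilon^3}\right).$$

Here $m$ is the number of edges, $d_{\max}$ is the maximum degree, and $\Delta$ is the set of triangles. The covariance term $\#C'_4$ counts the pairs of triangles that use the same noisy weight. A biased variant depends less on $\varepsilon$ but has an error term $|\Delta|^2/\varepsilon^2$.

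Their optimality results concern planar and bounded-degeneracy graphs. They show that covariance can be eliminated on planar graphs and that one planar graph on $n$ nodes requires error $\Omega(n^2)$. Answering zero also has error $O(n^2)$ on planar graphs, so this does not tell us what is achievable on a given network. For degeneracy $\gamma$, their bounds leave gaps in both $\varepsilon$ and $\gamma$.

Unweighted triangle counting under local edge privacy has been studied more widely [7, 12, 13]. For maximum degree $d$, Chen and Peng [4] recently obtained additive error $\tilde O(\sqrt n\,d/\varepsilon^3)$ and an interactive lower bound of $\Omega(\sqrt n\,d/\varepsilon)$. These bounds concern the worst graph of a class, and they match only for fixed $\varepsilon$.

### 1.1 Our contributions

A *book* is a nonempty set of triangles with a common edge. For $\Gamma\subseteq\Delta$, let

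$$\mathcal V(\Gamma)=\frac{|\Gamma|}{\varepsilon^2}+\max\sum_j\left(\frac{t_j^2}{\varepsilon^2}+\frac{t_j}{\varepsilon^4}\right),$$

where the maximum is over families of node-disjoint books in $\Gamma$, of sizes $t_1,t_2,\dots$. We prove that, for bounded degeneracy and $\varepsilon\le1$, the optimal error is

$$\Theta\Big(\min_{\Gamma\subseteq\Delta}\big\{|\Delta\setminus\Gamma|^2+\mathcal V(\Gamma)\big\}\Big),$$

and the optimal error of unbiased algorithms is $\Theta(\mathcal V(\Delta))$ (Theorem 2). The table evaluates these formulas on four planar graphs.

| Graph | Unbiased bound of [18] | Unbiased optimum | Optimum |
|---|---|---|---|
| Triangulated grid | $n/\varepsilon^6$ | $n/\varepsilon^4$ | $\min\{n^2,n/\varepsilon^4\}$ |
| Wheel | $n^2/\varepsilon^6$ | $n/\varepsilon^2+1/\varepsilon^4$ | $\min\{n^2,n/\varepsilon^2\}$ |
| Disjoint books of size $t$ | $nt/\varepsilon^6$ | $nt/\varepsilon^2+n/\varepsilon^4$ | $\min\{n^2,nt/\varepsilon^2+n/\varepsilon^4\}$ |
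| Wheel on $n\ge\varepsilon^{-2}$ nodes and a disjoint book of size $t\le n$ | $n^2/\varepsilon^6$ | $(n+t^2)/\varepsilon^2+t/\varepsilon^4$ | $n/\varepsilon^2+t^2$ |

The grid and the wheel both have $\Theta(n)$ triangles and assignments without covariance. For $n\ge\varepsilon^{-4}$, their optimal errors nevertheless differ by a factor of $\varepsilon^{-2}$.

**We design an unbiased estimator for a whole book in Section 3.** A single threshold indicator can be estimated with variance $O(1/\varepsilon^2)$, as shown by Xiang et al. [20]; see [8, 11] for estimators based on discrete Laplace noise. Summing such estimators over a book of size $t$ gives sensitivity of order $t/\varepsilon$. Clipping the sum would introduce a bias that accumulates over the books. We obtain sensitivity $O(t+\sqrt t/\varepsilon)$ with no bias. The main step inverts the series of a bounded nonlinear estimator, in the spirit of Krivine's rounding [15].

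**We prove matching lower bounds for interactive algorithms in Section 4.** The interactive lower bounds of [4, 7, 18] grow as $\varepsilon^{-2}$ in squared error. We obtain $\varepsilon^{-4}$ from two distributions on a book that look identical to every single node. To combine books, we use the cut-and-paste property of the Hellinger distance [1, 2, 5].

The term $|\Gamma|/\varepsilon^2$ comes from a private inner product, a problem whose two-party version is studied in [10, 17]. We need the sharp dependence on $\varepsilon$, and each pair of coordinates is also known to a third node. Our proof bounds the information about a correlation, as in [9], with a conditioning familiar from direct-sum arguments [3].

**We show in Section 5 that covariance can be unavoidable.** On an explicit family with growing degeneracy and sufficiently small $\varepsilon$, the optimal error is $\Theta(\#C'_{4,\mathrm{OPT}}/\varepsilon^2)$, where $\#C'_{4,\mathrm{OPT}}$ is the minimum assignment cost of [18].

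## 2 Preliminaries

### 2.1 Problem definition

The graph $G=(V,E)$ and the threshold $\lambda\in\mathbb Z$ are public. The weights $w\in\mathbb Z^E$ are private, and node $v$ knows the vector $w^v$ of its incident weights. Writing $w_T$ for the total weight of a triangle $T$, we want to estimate

$$f(w)=|\{T\in\Delta:w_T<\lambda\}|.$$

A graph has *degeneracy* at most $\gamma$ if its nodes have an order $\prec$ in which each node has at most $\gamma$ later neighbors. Planar graphs have degeneracy at most 5.

**Definition 1 (Book cost).** Let $\kappa(t)=t^2/\varepsilon^2+t/\varepsilon^4$. For $\Gamma\subseteq\Delta$, let $\mathcal B(\Gamma)$ be the maximum of $\sum_j\kappa(|B_j|)$ over families of node-disjoint books $B_j\subseteq\Gamma$. Thus $\mathcal V(\Gamma)=|\Gamma|/\varepsilon^2+\mathcal B(\Gamma)$.

Throughout, $0<\varepsilon\le1$. The letter $C$ denotes absolute constants. The symbols $O_\gamma$, $\Omega_\gamma$ and $\Theta_\gamma$ hide factors that are polynomial in $\gamma$ and independent of $G$, $\lambda$ and $\varepsilon$.

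### 2.2 Local weight differential privacy

**Definition 2 (LWDP [18]).** A randomized query to a node is $\varepsilon$-LWDP if changing one of its weights by one changes the probability of any event by a factor of at most $e^\varepsilon$. An algorithm is $\varepsilon$-LWDP if the budgets of its queries to each node sum to at most $\varepsilon$.

We allow any finite number of adaptive queries. The transcript $\pi$ contains all messages and the output $\hat f$. Grouping messages by sender gives

$$P_w(\pi)=p_0(\pi)\prod_{v\in V}p_v(\pi;w^v),\qquad p_v(\pi;a)\le e^{\varepsilon\|a-a'\|_1}p_v(\pi;a'),\tag{1}$$

where $p_0$ accounts for the server. We discard transcripts of probability zero. For continuous messages, probabilities and sums stand for densities and integrals.

Our algorithm uses two standard queries. Adding $\mathrm{DLap}(e^{-\varepsilon})$ noise, whose mass at $j\in\mathbb Z$ is proportional to $e^{-\varepsilon|j|}$, independently to each weight is $\varepsilon$-LWDP. So is adding Laplace noise of scale $s/\varepsilon$ to a function of global sensitivity at most $s$ [6].

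**Definition 3 (Optimal error).** The *error* of an algorithm is $\sup_w\mathbb E(\hat f-f(w))^2$. Let $\mathcal E(G,\varepsilon)$ be its infimum over $\varepsilon$-LWDP algorithms. Let $\mathcal U(G,\varepsilon)$ be its infimum over those with $\mathbb E\hat f=f(w)$ for all $w$.

## 3 Two-step algorithm for counting by books

Fix a graph of degeneracy at most $\gamma$ and a corresponding order. The lemmas of this section are proved in Appendix A.

### 3.1 Task assignments

In a triangle with nodes $z\prec y\prec x$, we call $z$ the *page*, $y$ the *reporter*, $x$ the *owner*, and $xy$ the *spine*. For $\Gamma\subseteq\Delta$, let $\Gamma_e$ be the set of triangles of $\Gamma$ with spine $e$. Let $s_x$ be the largest size of a book $\Gamma_e$ owned by $x$, or zero if there is none. Define

$$\mathcal K(\Gamma)=\sum_{x\in V}\kappa(s_x).$$

We call $\Gamma$ *separated* if its books $\Gamma_e$ with different owners are node-disjoint, and those with the same owner share only that node. The edges of a separated set form no further triangles. Put $D=1+\gamma+\binom\gamma2$.

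**Lemma 1.** There is a random separated set that contains each triangle of $\Delta$ with probability $D^{-3}$.

**Lemma 2.** For every $\Gamma\subseteq\Delta$, we have $D^{-6}\mathcal K(\Gamma)\le\mathcal B(\Gamma)\le4\gamma^2\mathcal K(\Gamma)$.

### 3.2 Noisy releases and local counting

Randomized response with bias $\rho$ estimates an inner product of length $g$ with standard deviation $O(\sqrt g/\rho)$, but its values can reach $g/\rho$. The next estimator is always $O(\sqrt g/\rho)$ and remains unbiased.

**Lemma 3 (Bounded inner-product estimator).** Let $0<\rho\le1/2$ and $1\le g\le\rho^{-2}$. There are a randomized report $Y$ of $b\in[-1,1]^g$ and a function $\Phi(Y,a)$, affine in each coordinate of $a\in[-1,1]^g$, such that

$$\mathbb E\,\Phi(Y,a)=\langle a,b\rangle\qquad\text{and}\qquad|\Phi(Y,a)|\le8\sqrt g/\rho.$$

Changing one coordinate of $b$ by $\delta$ changes the probability of each report by a factor of at most $e^{2\rho|\delta|}$.

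A Fourier expansion of the threshold turns this into an estimator for a book.

**Lemma 4 (Book estimator).** Let $0<\eta\le1$, and consider triangles $xyz_1,\dots,xyz_t$. There is an $\eta$-LWDP report of $(w_{yz_i})_{i\le t}$ from which $x$ can compute an estimate $F$ with the following properties.

1. $\mathbb EF$ is the number of these triangles that are below the threshold.
2. $\operatorname{Var}F=O(t/\eta^2)$.
3. For every fixed report, $F$ is a function of $w_{xy},w_{xz_1},\dots,w_{xz_t}$ with global sensitivity at most $C_0(t+\sqrt t/\eta)$, where $C_0$ is an absolute constant.

### 3.3 Publishing local counts

**Algorithm 1.** The public input is a set $\Gamma\subseteq\Delta$. Put $\eta=\varepsilon/(2\gamma)$.

- *First step.* For each nonempty $\Gamma_e$, its reporter publishes an independent report from Lemma 4.
- *Second step.* Each node $x$ with $s_x>0$ sums the estimates of the books it owns. It publishes the sum with Laplace noise of scale $2\gamma C_0(s_x+\sqrt{s_x}/\eta)/\varepsilon$.
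- The server returns the sum of the second-step messages.

**Theorem 1 (Privacy and precision of Algorithm 1).** Algorithm 1 is $\varepsilon$-LWDP and has error at most $|\Delta\setminus\Gamma|^2+O_\gamma(\mathcal V(\Gamma))$. It is unbiased when $\Gamma=\Delta$.

*Proof.* A node is the reporter of at most $\gamma$ books, so the first step costs at most $\varepsilon/2$. An edge $xv$ with $v\prec x$ occurs in at most $\gamma$ books owned by $x$: once as a spine, and at most once for each other later neighbor of $v$. By Lemma 4, the second step therefore costs at most $\varepsilon/2$.

The output is unbiased for the count within $\Gamma$, so its bias is at most $|\Delta\setminus\Gamma|$ in absolute value. By independence, its variance is $O(\gamma^2|\Gamma|/\varepsilon^2+\gamma^4\mathcal K(\Gamma))$. Lemma 2 completes the proof. ∎

## 4 Lower bounds

We now show that Algorithm 1, with the best $\Gamma$, is optimal. The lemmas of this section are proved in Appendix B.

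Our hard inputs are described by signs. Given a separated set, each edge of its triangles carries a sign $\sigma\in\{\pm1\}$ and has weight $(1-\sigma)/2$. We add $\lambda-1$ to the weights of its spines, and give every other edge of $G$ weight $3|\lambda|+2$. A triangle is then below the threshold exactly when it belongs to the set and has three positive signs. Flipping a sign changes one weight by one.

For an input distribution $\nu$, let $P_\nu$ be the law of the transcript. We write

$$h(P,Q)^2=\sum_\pi\big(\sqrt{P(\pi)}-\sqrt{Q(\pi)}\big)^2.$$

The distance $h$ is a metric that upper bounds total variation. Its square is jointly convex and is at most both the Kullback–Leibler and the $\chi^2$ divergence.

The first lemma allows arbitrary correlations between signs, provided that no single node sees them.

**Lemma 5 (Locally uniform signs).** Suppose $m_0$ edges carry random signs and all other weights are fixed. Assume that, at each node, the incident random signs are independent and uniform. Then every $\varepsilon$-LWDP algorithm admits a distribution $Q$ with $\mathbb E_w\,h(P_w,Q)^2\le\varepsilon^2m_0/4$.

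**Lemma 6 (One book).** The signs of a book of size $t$ have two distributions $\nu^0,\nu^1$ with the following properties. The count within the book is zero under $\nu^0$ and has mean at least $t/4$ under $\nu^1$. For every $\varepsilon$-LWDP algorithm and all fixed weights outside the book,

$$\chi^2(P_{\nu^1}\|P_{\nu^0})\le C\min\{\varepsilon^2,\varepsilon^4t\}.$$

Distances add over books with the same owner, while their squares add over different owners. Convex duality then identifies the triangles to discard.

**Lemma 7 (Cost at the owners).** If an $\varepsilon$-LWDP algorithm has error $R^2$, then some $\Gamma\subseteq\Delta$ satisfies $|\Delta\setminus\Gamma|^2+\mathcal K(\Gamma)=O_\gamma(R^2)$. If the algorithm is unbiased, this holds with $\Gamma=\Delta$.

**Lemma 8 (Cost per triangle).** We have $\mathcal E(G,\varepsilon)=\Omega_\gamma(\min\{|\Delta|^2,|\Delta|/\varepsilon^2\})$ and $\mathcal U(G,\varepsilon)=\Omega_\gamma(|\Delta|/\varepsilon^2)$.

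**Theorem 2 (Optimal precision).** For every graph $G$ of degeneracy at most $\gamma$, every $\lambda\in\mathbb Z$ and every $0<\varepsilon\le1$,

$$\mathcal E(G,\varepsilon)=\Theta_\gamma\Big(\min_{\Gamma\subseteq\Delta}\big\{|\Delta\setminus\Gamma|^2+\mathcal V(\Gamma)\big\}\Big),\qquad\mathcal U(G,\varepsilon)=\Theta_\gamma(\mathcal V(\Delta)).$$

Both rates are attained in two rounds.

*Proof.* Theorem 1 gives the upper bounds. Lemmas 2, 7 and 8 give the lower bound on $\mathcal U$.

For $\mathcal E$, suppose first that $|\Delta|\le\varepsilon^{-2}$. Lemma 8 gives $\mathcal E=\Omega_\gamma(|\Delta|^2)$, and $|\Delta|^2$ is the value at $\Gamma=\emptyset$. Otherwise, Lemma 8 gives $|\Delta|/\varepsilon^2=O_\gamma(\mathcal E)$. By Lemma 2, the set from Lemma 7 then satisfies $|\Delta\setminus\Gamma|^2+\mathcal V(\Gamma)=O_\gamma(\mathcal E)$. ∎

The proof of Lemma 7 obtains $\Gamma$ from a convex program on the public graph. The server therefore does not have to search over all sets of triangles.

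## 5 Covariance on graphs of growing degeneracy

In [18], each triangle uses the noisy weight of one of its edges. If edge $e$ is used $l(e)$ times, then $\#C'_4=\sum_e\binom{l(e)}2$, and $\#C'_{4,\mathrm{OPT}}$ is the minimum over all assignments. This quantity does not appear in Theorem 2, but it can determine the error when the degeneracy grows.

Let $G_{N,k}$ have disjoint node classes $X,Y_1,Z_1,\dots,Y_N,Z_N$, each of size $k$. Its edges form a complete tripartite graph on each triple $(X,Y_i,Z_i)$. It has $n=(2N+1)k$ nodes and degeneracy $\gamma=2k$.

**Theorem 3 (Unavoidable covariance).** Let $6\le k\le1/(20\varepsilon)$ and $N\ge1/(\varepsilon^2k)$. Then, with absolute constants,

$$\mathcal E(G_{N,k},\varepsilon)=\Theta\left(\frac{\#C'_{4,\mathrm{OPT}}}{\varepsilon^2}\right)=\Theta\left(\frac{n\gamma^3}{\varepsilon^2}\right),\qquad\text{whereas}\qquad\mathcal V(\Delta)=\Theta\left(\frac{n\gamma^2}{\varepsilon^2}\right).$$

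The proof is in Appendix C. On these graphs, the covariance term $n\gamma^3$ of [18] is necessary for any number of rounds. The constants in Theorem 2 must therefore depend on $\gamma$.

## 6 Conclusion

We determined the optimal error of below-threshold triangle counting for every bounded-degeneracy graph and every $\varepsilon\le1$, both with and without the requirement of unbiasedness. On these graphs, the factor $\varepsilon^{-6}$ in [18] can be lowered to $\varepsilon^{-4}$, and the triangulated grid shows that it cannot be lowered further. Rounds beyond the second gain only a constant factor.

Our results concern pure privacy and worst-case weights, so they do not limit the gains from smooth sensitivity on favorable inputs. We also do not obtain a formula for all graphs of unbounded degeneracy. By Theorem 3, such a formula needs an additional term.

## A Analysis of the two-step algorithm

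### A.1 Separated sets

*Proof of Lemma 1.* A node $v$ has at most $D$ possible roles. It can be an owner, the reporter of a spine to one specified later neighbor, or the page of a triangle with two specified later neighbors. Each node independently chooses at most one role, each with probability $1/D$. Keep a triangle if its three nodes choose their roles in that triangle. This has probability $D^{-3}$.

Among the kept triangles, a page lies in one triangle and a reporter lies in one book. An owner lies only in books that it owns. Hence the kept set is separated. ∎

*Proof of Lemma 2.* Take one largest book $\Gamma_e$ of each owner and intersect it with the random set of Lemma 1. The intersections are node-disjoint and have expected sizes $s_x/D^3$. By convexity, their expected total cost is at least $\sum_x\kappa(s_x/D^3)\ge D^{-6}\mathcal K(\Gamma)$.

Conversely, consider any book of size $t$ in $\Gamma$, with common edge $uv$ and $u\prec v$. If $uv$ is not the spine of one of its triangles, the third node is a later neighbor of $u$. There are fewer than $\gamma$ such triangles, so $t\ge2\gamma$ implies $s_v\ge t/2$. If $t<2\gamma$, the owner $x$ of any of its triangles has $s_x\ge1$.

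In both cases, the book contains a node $x$ with $s_x\ge t/(2\gamma)$, and hence $\kappa(t)\le4\gamma^2\kappa(s_x)$. Node-disjoint books give distinct nodes $x$. ∎

### A.2 The bounded inner-product estimator

*Proof of Lemma 3.* For $S\subseteq[g]$, write $a_S=\prod_{i\in S}a_i$, and similarly $b_S$. Let $M_j$ be the average of $a_Sb_S$ over the sets of size $j$. We need to estimate $gM_1$.

**Basic estimators.** For $J\in[g]$, put $q=\lfloor g/J\rfloor\ge g/(2J)$. Choose a uniformly random sequence of disjoint $J$-element sets $S_1,\dots,S_q$. Report these sets and independent signs $Y_1,\dots,Y_q$ with $\mathbb EY_l=\rho\,b_{S_l}$. Define

$$\Phi_J=\frac{\sqrt g}{q\rho}\operatorname{Im}\prod_{l=1}^q\left(1+\frac{\mathrm i\,Y_l\,a_{S_l}}{\sqrt g}\right).$$

This is affine in each $a_i$. The product has modulus at most $(1+1/g)^{q/2}\le\sqrt e$, so

$$|\Phi_J|\le\frac{2\sqrt e\,J}{\rho\sqrt g}.$$

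The union of any $j$ of the sets is a uniform set of size $jJ$. Expanding the product gives

$$\mathbb E\Phi_J=M_J+\sum_{\substack{3\le j\le q\\ j\text{ odd}}}c_{J,j}M_{jJ},\qquad c_{J,j}=\frac{(-1)^{(j-1)/2}}{q}\binom qj\left(\frac\rho{\sqrt g}\right)^{j-1}.$$

Since $q\rho/\sqrt g\le1$, we have $|c_{J,j}|\le1/j!$.

**Cancelling the higher terms.** Set $u_1=1$. For $2\le K\le g$, set $u_K=-\sum c_{J,j}u_J$, summing over the factorizations $K=jJ$ with odd $j\ge3$. Then $\sum_Ju_J\,\mathbb E\Phi_J=M_1$. Moreover, $U=\sum_JJ|u_J|$ satisfies

$$U\le1+U\sum_{j\ge3\text{ odd}}\frac j{j!}=1+(\cosh1-1)U,$$

so $U<2.2$.

Choose and report $J$ with probability $J|u_J|/U$, run the corresponding basic estimator, and set $\Phi=gU\operatorname{sgn}(u_J)\Phi_J/J$. Then $\mathbb E\Phi=gM_1$ and $|\Phi|\le2\sqrt e\,U\sqrt g/\rho\le8\sqrt g/\rho$.

**Privacy.** A coordinate of $b$ affects at most one $Y_l$. Each value of $Y_l$ has probability at least $1/4$, and this probability changes by at most $\rho|\delta|/2$. The ratio is at most $1+2\rho|\delta|$. ∎

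### A.3 The book estimator

*Proof of Lemma 4.* The reporter first publishes $w_{yz_i}+Z_i$, with independent $Z_i\sim\mathrm{DLap}(e^{-\eta/2})$. Put $j_i=w_{xy}+w_{xz_i}+w_{yz_i}-\lambda$. The owner can compute

$$F_0=\sum_i\mathbf 1\{j_i+Z_i<0\}.$$

The desired count is $\mathbb EF_0+\sum_i\psi(j_i)$, where $\psi(j)=\mathbf 1\{j<0\}-\Pr[j+Z_1<0]$. We estimate this last sum without bias.

**Fourier expansion.** We have $\sum_j|\psi(j)|=\mathbb E|Z_1|=1/\sinh(\eta/2)\le2/\eta$. As a difference of two monotone functions with values in $[0,1]$, $\psi$ has total variation at most 2. Hence $\hat\psi(\omega)=\sum_j\psi(j)e^{-\mathrm i\omega j}$ satisfies $|1-e^{-\mathrm i\omega}|\,|\hat\psi(\omega)|\le2$, and

$$|\hat\psi(\omega)|\le\min\{2/\eta,\pi/\omega\}\qquad(0<\omega\le\pi).$$

With $\vartheta=\arg\hat\psi$, Fourier inversion gives

$$\psi(j)=\frac1\pi\int_0^\pi|\hat\psi(\omega)|\cos(\omega j+\vartheta(\omega))\,d\omega.\tag{2}$$

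Let $L=\lfloor\log_2(1/\eta)\rfloor$. Split $(0,\pi]$ into bands $I_l=(\pi2^{-l-1},\pi2^{-l}]$ for $0\le l<L$, and $I_L=(0,\pi2^{-L}]$. Each mass $m_l=\frac1\pi\int_{I_l}|\hat\psi|$ is at most 4.

**The report.** For each band, put $\rho_l=\eta2^{l/2}/50\le1/2$. Partition the pages into groups of size $\lfloor\rho_l^{-2}\rfloor$, with at most one smaller group. Independently for each band and group, publish a frequency $\omega\in I_l$ with density proportional to $|\hat\psi|$, and independent uniform phases $\varphi,\varphi'\in[0,2\pi)$. For the pages in the group, put

$$a_i=\cos(\omega w_{xz_i}+\varphi),\qquad b_i=\cos(\omega w_{yz_i}+\varphi').$$

The reporter publishes the report $Y$ of Lemma 3 for $b$, with parameter $\rho_l$. The owner computes

$$4m_l\cos\big(\omega(w_{xy}-\lambda)+\vartheta(\omega)-\varphi-\varphi'\big)\,\Phi(Y,a).\tag{3}$$

Let $F$ be the sum of $F_0$ and all the terms (3).

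**Privacy.** A unit change in $w_{yz_i}$ affects one group in each band and changes $b_i$ there by at most $\pi2^{-l}$. The total budget is at most $\eta/2+\sum_l2\pi\rho_l2^{-l}\le\eta$.

**Expectation.** For all real $A,B,B'$,

$$4\,\mathbb E\big[\cos(A-\varphi-\varphi')\cos(B+\varphi)\cos(B'+\varphi')\big]=\cos(A+B+B').$$

By Lemma 3, the expectation of (3) is therefore the part of the integral (2) over $I_l$, summed over the values $j_i$ in the group. Summing over groups and bands gives $\sum_i\psi(j_i)$.

**Variance.** For a group of size $g$, the term (3) is at most $128\sqrt g/\rho_l$ in absolute value. All terms are independent, so

$$\operatorname{Var}F\le t/4+128^2\sum_lt/\rho_l^2=O(t/\eta^2).$$

**Sensitivity.** A unit change in one of the owner's weights changes $F_0$ by at most $t$. In (3), it changes either the cosine or at most one $a_i$, by at most $\pi2^{-l}$. An affine function on $[-1,1]$ has slope at most its maximum absolute value. Hence (3) changes by at most $128\pi2^{-l}\sqrt g/\rho_l$.

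A full group satisfies $\sqrt g/\rho_l\le\sqrt2\,g$. The total change is thus at most

$$t+128\pi\sum_l2^{-l}\big(\sqrt2\,t+\sqrt t/\rho_l\big)=O(t+\sqrt t/\eta).\qquad∎$$

## B Proofs of the lower bounds

We use the following comparison twice. Consider an algorithm with error $R^2$ and two input distributions $\nu,\nu'$. Suppose $f$ has means $m_*$ and $m_*+\mu$ under them, with $\mu\ge0$, and variance at most $s^2$ under both. Put $h=h(P_\nu,P_{\nu'})$. By Cauchy–Schwarz,

$$|\mathbb E_{\nu'}\hat f-\mathbb E_\nu\hat f|\le h\left(\sqrt{\mathbb E_{\nu'}(\hat f-m_*)^2}+\sqrt{\mathbb E_\nu(\hat f-m_*)^2}\right).$$

The bias is at most $R$ under each distribution, so

$$\mu\le2R+h\,(2R+2s+\mu).\tag{4}$$

For an unbiased algorithm, the first term $2R$ can be omitted.

### B.1 Hiding one book

*Proof of Lemma 5.* Let $Q$ be the law of the transcript when every node draws its own uniform incident signs, independently of all other nodes. Then $Q=p_0\prod_v\mathbb Ep_v$, where each expectation is over the signs at $v$. The signs at each node have the same law in the true input, so (1) gives

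$$\mathbb E_w\,\mathrm{KL}(Q\|P_w)=\sum_\pi Q(\pi)\sum_v\big(\log\mathbb Ep_v-\mathbb E\log p_v\big).$$

If a function $X$ of $d$ independent variables changes by at most $\varepsilon$ with each variable, then $\log\mathbb Ee^X\le\mathbb EX+d\varepsilon^2/8$ [16]. Apply this to $X=\log p_v$. The numbers of random signs at the nodes sum to $2m_0$, which gives the bound. ∎

*Proof of Lemma 6.* If $t\ge\varepsilon^{-2}$, make all edges at the pages positive. Let the spine be negative under $\nu^0$ and positive under $\nu^1$. By (1), the likelihood ratio lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$, so $\chi^2=O(\varepsilon^2)$.

Otherwise, let $\alpha,\beta,a_1,\dots,a_t$ be independent uniform signs. Give the edges $xy$, $xz_i$, $yz_i$ the signs $\alpha$, $a_i$, $\beta a_i$. Define $\nu^0$ by conditioning on $\alpha\beta=-1$, and $\nu^1$ by conditioning on $\alpha\beta=1$. The $i$-th triangle is counted exactly when $\alpha=\beta=a_i=1$. The count is therefore zero under $\nu^0$ and has mean $t/4$ under $\nu^1$.

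Fix a transcript. Write $P=P_w(\pi)$ and $P^j=P_{\nu^j}(\pi)$. All expectations below are over the unconditioned signs. Then

$$\bar P:=\mathbb EP=\tfrac12(P^0+P^1),\qquad P^1-P^0=2\,\mathbb E[\alpha\beta P].$$

Only $x$ and $y$ see $\alpha$. By (1),

$$\ell:=\frac12\log\frac{P|_{\alpha=1}}{P|_{\alpha=-1}}=\ell_x(a)+\ell_y(\beta a),\qquad|\ell_x|,|\ell_y|\le\varepsilon/2.$$

Averaging over $\alpha$ gives $\mathbb E[\alpha\beta P]=\mathbb E[gP]$, where $g=\beta\tanh\ell$ and $|g|\le\varepsilon$.

The sign $\beta$ is independent of $a$, and it is also independent of $\beta a$. Hence $\mathbb E[\beta\ell]=0$. Since $|\ell-\tanh\ell|\le\varepsilon^3/3$, we get $|\mathbb Eg|\le\varepsilon^3/3$.

Put $r=\mathbb E\sqrt P$. Cauchy–Schwarz gives $\mathbb E|P-r^2|\le2(\bar P\operatorname{Var}\sqrt P)^{1/2}$. From $\mathbb E[gP]=\mathbb E[(g-\mathbb Eg)(P-r^2)]+\bar P\,\mathbb Eg$, we obtain

$$|P^1-P^0|\le8\varepsilon\big(\bar P\operatorname{Var}\sqrt P\big)^{1/2}+\varepsilon^3\bar P.$$

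The unconditioned signs are independent and uniform at each node. Lemma 5 therefore gives

$$\sum_\pi\operatorname{Var}\sqrt P\le\mathbb E\,h(P_w,Q)^2\le\varepsilon^2(2t+1)/4.$$

Consequently,

$$\sum_\pi\frac{(P^1-P^0)^2}{\bar P}\le32\varepsilon^4(2t+1)+2\varepsilon^6\le98\varepsilon^4t.$$

Flipping $\alpha$ exchanges $\nu^0$ and $\nu^1$, so $\bar P\le e^{2\varepsilon}P^0$. This proves the bound on $\chi^2$. ∎

### B.2 Combining books

*Proof of Lemma 7.* Assume $\Delta\ne\emptyset$. Let $e$ range over the spines, and let $x(e)$ be the owner of $e$. Put

$$t_e=|\Delta_e|,\qquad\delta_e=\min\{\varepsilon,\varepsilon^2\sqrt{t_e}\},\qquad c_e=t_e/\delta_e.$$

Then $c_e^2\le\kappa(t_e)\le2c_e^2$. For a nonnegative vector $\theta$ indexed by spines, define

$$\|\theta\|^2=\sum_x\Big(\sum_{e:\,x(e)=x}\theta_e\delta_e\Big)^2.$$

We first note that $t_{\max}=\max_et_e=O(R)$. Indeed, flipping the spine of a largest book gives two inputs with counts $0$ and $t_{\max}$, and their likelihood ratio lies in $[e^{-2},e^2]$. Since $\hat f^2+(\hat f-t_{\max})^2\ge t_{\max}^2/2$, we have $2R^2\ge e^{-2}t_{\max}^2/2$.

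**The input distributions.** Fix $\theta$ with entries in $[0,1]$. By Lemma 1, some separated set has book sizes $t'_e\le t_e$ with

$$\sum_e\theta_et'_e\ge D^{-3}\sum_e\theta_et_e.$$

For $\tau\in[0,1]$, define $\nu_\tau$ by drawing its books independently. Book $e$ uses the mixture $(1-\tau\theta_e)\nu^0+\tau\theta_e\nu^1$ of the distributions in Lemma 6. Under $\nu_0$, we have $f=0$. Under $\nu_\tau$, the mean $\mu$ and the variance of $f$ satisfy

$$\frac{\tau}{4D^3}\sum_e\theta_et_e\le\mu\le\tau\sum_e\theta_et_e,\qquad\operatorname{Var}f\le t_{\max}\mu.$$

**Distance between the transcripts.** We claim that

$$h(P_{\nu_0},P_{\nu_\tau})\le C\tau\|\theta\|.\tag{5}$$

Replacing $\nu^1$ by the mixture multiplies the $\chi^2$ divergence in Lemma 6 by $\tau^2\theta_e^2$. Switching book $e$ from $\nu^0$ to its mixture thus moves the transcript law by at most $C\tau\theta_e\delta_e$ in the distance $h$. By convexity, this also holds when the other books are random. By the triangle inequality, switching all books of one owner $x$ moves it by at most $C\tau\sum_{e:\,x(e)=x}\theta_e\delta_e$.

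For a sign vector $\xi$ indexed by the owners, let $P^\xi$ be the transcript law when exactly the owners with $\xi_x=1$ are switched. Books with different owners are node-disjoint. By (1), $P^\xi(\pi)$ is therefore a product of factors that each depend on at most one $\xi_x$. It follows that $P^\xi(\pi)P^{-\xi}(\pi)$ does not depend on $\xi$, so $h(P^\xi,P^{-\xi})=h(P_{\nu_0},P_{\nu_\tau})$ for all $\xi$.

Expand the vector-valued function $H(\xi)=\sqrt{P^\xi}$ in the Fourier basis of the cube. Let $\xi$ be uniform, and let $\xi^x$ be $\xi$ with coordinate $x$ flipped. Then

$$\mathbb E\|H(\xi)-H(-\xi)\|_2^2=4\sum_{|S|\text{ odd}}\|\hat H(S)\|_2^2\le4\sum_S|S|\,\|\hat H(S)\|_2^2=\sum_x\mathbb E\|H(\xi)-H(\xi^x)\|_2^2.$$

This proves (5).

**Unbiased algorithms.** Apply (4) without its first term, divide by $\tau$, and let $\tau\to0$. This gives $\sum_e\theta_et_e=O_\gamma(R\|\theta\|)$. By scaling, the bound holds for all $\theta\ge0$.

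Take $\theta_e=c_e/\delta_e$ on one largest book of each owner, and $\theta_e=0$ elsewhere. Both $\sum_e\theta_et_e$ and $\|\theta\|^2$ equal the sum of $c_e^2$ over these books. Hence $\mathcal K(\Delta)=O_\gamma(R^2)$.

**General algorithms.** Suppose $\|\theta\|\le1$, and choose a constant $\tau$ for which (5) is at most $1/4$. Inequality (4) gives

$$\tfrac34\mu\le\tfrac52R+\tfrac12\sqrt{t_{\max}\mu},$$

so $\mu\le5R+t_{\max}/2=O(R)$. Therefore

$$M:=\max\Big\{\sum_e\theta_et_e:0\le\theta_e\le1,\ \|\theta\|\le1\Big\}=O_\gamma(R).$$

Write the last constraint as $\sum_{e:\,x(e)=x}\theta_e\delta_e\le r_x$ for all $x$, with $\|r\|_2\le1$. These inequalities are strictly feasible. By Lagrange duality, there are multipliers $y_x\ge0$ with

$$M=\|y\|_2+\sum_e\max\{0,\,t_e-y_{x(e)}\delta_e\}.$$

Let $\Gamma$ be the union of the books with $c_e\le2y_{x(e)}$. Every other book contributes at least $t_e/2$ to the last sum, so $|\Delta\setminus\Gamma|\le2M$. Also $\mathcal K(\Gamma)\le8\|y\|_2^2\le8M^2$. ∎

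### B.3 The cost per triangle

*Proof of Lemma 8.* Assume $\Delta\ne\emptyset$, and consider an algorithm with error $R^2$. By Lemma 1, there is a separated set with $N\ge|\Delta|/D^3$ triangles. Make all its spines positive. In triangle $i$, let $a_i$ be the sign between owner and page, and $b_i$ the sign between reporter and page. Then

$$f=\frac14\sum_i(1+a_i)(1+b_i).$$

For $0\le\theta\le1/2$, draw the pairs independently from $q(a_i,b_i)=(1+\theta a_ib_i)/4$. Let $P_\theta$ be the transcript law, and put $S=\sum_ia_ib_i$.

**Orthogonal test functions.** Owners see only coordinates of $a$, reporters see only coordinates of $b$, and each page sees one pair. Given $\pi$, the law of $(a,b)$ thus has the form

$$A(a)\,A'(b)\prod_iA_i(a_i,b_i).$$

Let $\mathcal G_i=(\pi,a_{<i},b_{>i})$. Given $\mathcal G_i$, this factorization makes $a_{>i}\to a_i\to b_i\to b_{<i}$ a Markov chain. Let $q_i$ be the conditional law of $(a_i,b_i)$ given $\mathcal G_i$, and define

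$$\zeta_i=\frac{a_ib_i}{4q_i(a_i,b_i)}.$$

Direct summation gives $\mathbb E[\zeta_ia_ib_i]=1$ and $\mathbb E[\zeta_i\mid\mathcal G_i,a_i]=\mathbb E[\zeta_i\mid\mathcal G_i,b_i]=0$. The Markov property strengthens the latter to

$$\mathbb E[\zeta_i\mid\pi,a_{<i},b]=\mathbb E[\zeta_i\mid\pi,a,b_{>i}]=0.$$

For $j<i$, the variable $\zeta_j$ is a function of $(\pi,a_{<i},b)$, so the $\zeta_i$ are pairwise orthogonal. Each $\zeta_i$ is also orthogonal to every function of $\pi$, to all $a_j$ and $b_j$, and to $a_jb_j$ for $j\ne i$. Hence

$$\mathbb E\big[\zeta_i(S-\mathbb E[S\mid\pi])\big]=1,\qquad\mathbb E\big[\zeta_i(f-\hat f)\big]=\tfrac14.\tag{6}$$

**Their norms.** Fix $u\in\{\pm1\}^2$ and put $Z=q_i(u)/q(u)$. It has mean one. Changing a pair affects two edges with two endpoints each, so (1) gives $e^{-4\varepsilon}\le Z\le e^{4\varepsilon}$. Thus

$$\mathbb E[1/Z]=1+\mathbb E[(Z-1)^2/Z]\le1+C\varepsilon^2.$$

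It follows that

$$\mathbb E\zeta_i^2=\sum_u\mathbb E\frac1{16q_i(u)}\le\frac{1+C\varepsilon^2}{1-\theta^2}.$$

Bessel's inequality and (6) now give

$$\mathbb E\operatorname{Var}(S\mid\pi)\ge\frac{N(1-\theta^2)}{1+C\varepsilon^2}\qquad\text{and}\qquad R^2=\Omega(N).$$

Since $\operatorname{Var}S=N(1-\theta^2)$, the first bound implies $\operatorname{Var}\mathbb E[S\mid\pi]\le C\varepsilon^2N$.

**Varying the correlation.** Differentiating the input law gives

$$\partial_\theta\log P_\theta(\pi)=\frac{\mathbb E[S\mid\pi]-\theta N}{1-\theta^2}.$$

Therefore $\|\partial_\theta\sqrt{P_\theta}\|_2=O(\varepsilon\sqrt N)$, and integration gives $h(P_0,P_\theta)\le C\theta\varepsilon\sqrt N$.

Apply (4) with $\mu=\theta N/4$ and $s=\sqrt N=O(R)$. For $\theta=\min\{1/2,1/(4C\varepsilon\sqrt N)\}$, it gives $R=\Omega(\min\{N,\sqrt N/\varepsilon\})$. For an unbiased algorithm, omit the first term of (4), divide by $\theta$, and let $\theta\to0$. This gives $R=\Omega(\sqrt N/\varepsilon)$. ∎

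## C Proof of Theorem 3

**The graph parameters.** The graph has $Nk^3$ triangles and $3Nk^2$ edges, and each edge lies in $k$ triangles. Every assignment has loads at most $k$, with average $k/3\ge2$. By convexity,

$$Nk^4/12\le\#C'_{4,\mathrm{OPT}}\le Nk^4/2.$$

Every book meets $X$, so a node-disjoint family has at most $k$ books. Thus $\mathcal B(\Delta)\le k^3/\varepsilon^2+k^2/\varepsilon^4$, and the assumption on $N$ gives $\mathcal V(\Delta)=\Theta(Nk^3/\varepsilon^2)$. It remains to show that the optimal error is $\Theta(Nk^4/\varepsilon^2)$.

**Upper bound.** For each edge $yz$ with $y\in Y_i$ and $z\in Z_i$, node $y$ publishes the report of Lemma 4 with $t=1$ and $\eta=\varepsilon/2$. This report depends only on $w_{yz}$. The first step therefore costs $\varepsilon/2$, and all $k$ triangles on $yz$ can use the same report.

Each $x\in X$ sums the estimates of its triangles. The sum has sensitivity $O(k/\varepsilon)$ and is published with budget $\varepsilon/2$. Each of the $Nk^2$ independent reports contributes variance $O(k^2/\varepsilon^2)$. The total error is

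$$O(Nk^4/\varepsilon^2+k^3/\varepsilon^4)=O(Nk^4/\varepsilon^2).$$

**Lower bound.** Give an edge of sign $\sigma$ the weight $(1-\sigma)/2$, and add $\lambda-1$ on the edges that avoid $X$. A triangle is again counted exactly when all its signs are positive.

Put $q=\lfloor(20\varepsilon k)^{-2}\rfloor$, so that $1\le q\le N$. Group the pairs $(Y_i,Z_i)$ into $\lfloor N/q\rfloor$ blocks of $q$ pairs. Make all edges at the remaining pairs negative.

Independently for each block $j$, choose a uniform sign $\beta_j$ and uniform signs $u^j_v$ for the nodes of the block and of $X$. An edge $vv'$ that meets the block gets sign $u^j_vu^j_{v'}$, multiplied by $\beta_j$ if the edge avoids $X$. Write $u$ for all the signs $u^j_v$.

If $\beta_j=-1$, the count in block $j$ is zero. If $\beta_j=1$, it is the number $T_j(u)$ of its triangles on which $u^j$ is constant. This number is at most $qk^3$ and has mean $qk^3/4$, so

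$$\Pr[T_j(u)\ge qk^3/8]\ge1/7.$$

The block has $3qk^2$ edges, and their signs are independent and uniform at each node. Let $P_\pm$ be the transcript laws given $u$ and $\beta_j=\pm1$. Apply Lemma 5 with the other blocks fixed, use the triangle inequality, and average over the other blocks. By convexity,

$$\mathbb E_u\,h(P_+,P_-)^2\le3\varepsilon^2qk^2\le3/400.$$

By Markov's inequality, with probability at least $1/14$ over $u$ we have both $T_j(u)\ge qk^3/8$ and $h(P_+,P_-)\le1/2$. For such $u$, the expected posterior variance of $\mathbf 1\{\beta_j=1\}$ is

$$\sum_\pi\frac{P_+P_-}{2(P_++P_-)}\ge\frac14\sum_\pi\min\{P_+,P_-\}\ge\frac18.$$

Given $u$, the weights at each node depend on at most one $\beta_j$. By (1), the $\beta_j$ are independent given $u$ and $\pi$, so their contributions to the posterior variance add. Every algorithm therefore has error at least

$$\mathbb E\operatorname{Var}(f\mid u,\pi)=\Omega\big(\lfloor N/q\rfloor\,q^2k^6\big)=\Omega(Nk^4/\varepsilon^2).\qquad∎$$
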